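# SGD with Trained Embeddings Provably Overfits at the Start of the Second Epoch

Claude

*Autonomous unpublished manuscript*

## Abstract

Models with large embedding tables often improve throughout their first pass over the data and then deteriorate as soon as the second pass begins. Zhang et al. (2022) conjectured that this *one-epoch phenomenon* occurs because the layers above the table adapt rapidly to embeddings that have already seen the labels. We prove this mechanism and quantify its effect. First, we consider any smooth head trained near a nondegenerate minimum, under any token distribution. We show that the test loss jumps at the epoch boundary, and we compute the jump to leading order in the embedding step size. For calibrated models that use their embeddings, the jump vanishes if and only if the missing mass of the token distribution does. Second, we analyze plain SGD from scratch, with a single step size $n^{-\alpha}$, on a logistic model with an embedded identifier. The first epoch reaches the Bayes loss. If $\alpha>1/3$, the second epoch is harmless. If $\alpha<1/3$, the test loss diverges within a vanishing fraction of that epoch, and the classification error can go from almost zero to almost one.

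## 1 Introduction

Recommendation systems represent users and items by rows of a trainable table, which a comparatively small network, the *head*, maps to a prediction. Such models are commonly trained for only one epoch, because their test performance falls abruptly at the beginning of the second [16]. Sudden overfitting under replay has also been reported for language models with $n$-gram embeddings [15].

Zhang et al. [16] identified three ingredients experimentally: a trainable head above the table, a fast optimizer, and rare tokens. They hypothesized that the joint law of embeddings and labels differs between fresh and revisited examples, and that the head quickly fits the latter. Several remedies have since been proposed [3, 7, 8]. To our knowledge, however, the abrupt deterioration has not been derived from the training dynamics of an embedding model. We therefore ask:

> *Does SGD on i.i.d. data produce a discontinuity of the test loss at the epoch boundary?*
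>
> *Which properties of the data and of the optimizer determine its size?*

We study models that look up the tokens $s_1,\dots,s_F$ of an example $z$ in a table $E$ and pass the rows to a head with parameters $\theta$. The loss has the form
$$\ell(\theta,E;z)=\ell(\theta,E_{s_1},\dots,E_{s_F};z). \tag{1}$$
Our contributions are as follows.

- We prove the hypothesis of [16] for smooth heads near a nondegenerate minimum. During the first epoch the head minimizes the *test* loss of the current table. A vanishing fraction into the second, it minimizes the *training* loss (Lemma 4.1).
- We compute the resulting jump (Theorem 4.2). For calibrated models that use their embeddings, it is of the order of the squared mass of rare tokens (Corollary 4.3).
- For plain SGD from scratch, we find a sharp step-size threshold above which the jump is unbounded (Theorem 4.4). The head then approaches a max-margin solution that can misclassify almost every test point (Corollary 4.5).

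## 2 Related work

**One-epoch overfitting.** Proposed remedies include resetting the table between epochs [3], shrinking rows according to their frequency [8], and regularizing the sensitivity of the model [7]. The theory in [8] is a capacity upper bound, which does not show that the loss increases, or when. Label leakage through category statistics is also known in boosting, where it motivated ordered target statistics [12]. Wu et al. [14] showed that one gradient step moves a token embedding along the output vector in proportion to the token's signed frequency. Equation (5) below is the single-occurrence form of that computation.

**Generalization of multi-pass SGD.** For smooth convex losses, stability rules out overfitting within a bounded number of epochs when the step size vanishes [5]. The closest lower bound is due to Vansover-Hager, Koren and Livni [13], who construct nonsmooth convex losses on which one additional pass produces constant excess risk. Our results concern a smooth, standard loss. They locate the deterioration within $o(n)$ steps of the boundary and give unbounded excess risk. The proofs use two-timescale averaging [1], leave-one-out stability [2, 5], and the comparator argument for separable logistic regression [6].

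## 3 Problem setup

**Data model.** An example $z$ consists of dense features $x$, a label $y$, and $F$ distinct tokens $s_1,\dots,s_F$ from a finite vocabulary. The training examples $z_1,\dots,z_n$ are i.i.d. We write $p_s=\Pr[s\in z]$, so that $\sum_sp_s=F$. The vocabulary, the distribution and the initial table may depend on $n$. All limits are for $n\to\infty$.

**Architecture.** The table has rows $E_s\in\mathbb R^q$, and the head has parameters $\theta\in\mathbb R^d$. The numbers $F,q,d$ are fixed. We denote by $\nabla_j\ell$ the gradient of (1) in its $j$-th embedding, and by $\nabla$ the gradient in $\theta$. The test and training losses are
$$L(\theta,E)=\mathbb E_z\,\ell(\theta,E;z),\qquad \widehat L(\theta,E)=\frac1n\sum_{i=1}^n\ell(\theta,E;z_i).$$

**Optimization problem.** Training starts from a deterministic pair $(\theta^0,E^0)$. Steps $1,\dots,n$ visit the examples in order, and steps $n+1,\dots,2n$ visit them in a uniformly random order. A step on $z$ performs the simultaneous updates
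$$\theta\leftarrow\Pi_\Theta\big(\theta-\gamma\nabla\ell(\theta,E;z)\big),\qquad E_{s_j}\leftarrow E_{s_j}-\eta_{s_j}\nabla_j\ell(\theta,E;z), \tag{2}$$
where $\Pi_\Theta$ is the projection onto a closed convex set $\Theta\ni\theta^0$. We write $L_t=L(\theta^t,E^t)$ and $\widehat L_t=\widehat L(\theta^t,E^t)$.

**Mass of the rare tokens.** In Sections 4.1 and 4.2, we take
$$\eta_s=\eta c_s,\qquad 0\le c_s\le\frac1{1+np_s},$$
so that every row moves by $O(\eta)$ per epoch in expectation. This covers a common step size when all $p_s=O(1/n)$. It also covers step sizes that decrease with frequency, in the spirit of [9].

**Definition 3.1.** The *rare mass* is $M=\sum_sp_sc_s$.

For $c_s=1/(1+np_s)$, we have $M\to0$ exactly when, for every constant $A$, the tokens with $np_s\le A$ have vanishing total probability. This is equivalent to the vanishing of the expected missing mass $\sum_sp_s(1-p_s)^n$ [4].

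## 4 Main theoretical results

Sections 4.1 and 4.2 treat general architectures and token distributions near a minimum of the head. Section 4.3 treats a specific model from initialization.

### 4.1 The head changes its objective at the epoch boundary

**Assumption 1.** There are constants $\beta,\omega>0$, independent of $n$, such that:

1. $\Theta$ is a closed ball contained in $\{|\theta|\le\beta\}$.
2. The derivatives of $\ell$ of orders one to three, in the head and the embeddings, are continuous and bounded by $\beta$ on $\Theta\times\mathbb R^{qF}$.
3. $L(\cdot,E^0)$ is $2\omega$-strongly convex on $\Theta$, and its minimizer $\theta^\circ$ is at distance at least $\omega$ from the boundary.

Individual losses need not be convex. Thus, the assumption covers a smooth multilayer or attention head near a nondegenerate local minimum, provided that its inputs are bounded and the embeddings first pass through a map such as $\tanh$.

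We take $0<\eta\le\eta_0$, where $\eta_0$ is a small constant depending only on $\beta,\omega,F,q,d$. The head step size $\gamma$ and a window length $m$ satisfy
$$\gamma\to0,\qquad \gamma m\to\infty,\qquad m/n\to0. \tag{3}$$

**Lemma 4.1.** *Under Assumption 1 and (3), let $\theta^*(E)$ minimize $L(\cdot,E)$ and let $\widehat\theta$ minimize $\widehat L(\cdot,E^n)$ over $\Theta$. Then*
$$\max_{m\le t\le n}\mathbb E|\theta^t-\theta^*(E^t)|\to0,\qquad \mathbb E|\theta^{n+m}-\widehat\theta|\to0 .$$

The value $\min_\theta L(\theta,E^t)$ changes by $O(1/n)$ per step. Hence, after an initial transient, the test loss has no jump inside the first epoch. At the boundary, the head leaves the minimizer of the test loss before the table has time to move. The proof is in Appendix C.1.

### 4.2 Rare tokens determine the size of the jump

Define the sensitivity of the loss to the embeddings, its gradient, and the Hessian of the test loss:
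$$S(\theta)=\frac12\,\mathbb E_z\sum_{j=1}^Fc_{s_j}|\nabla_j\ell(\theta,E^0;z)|^2,\qquad g=\nabla S(\theta^\circ),\qquad H=\nabla^2L(\theta^\circ,E^0).$$
Note that $|g|=O(M)$.

**Theorem 4.2.** *Under Assumption 1 and (3),*
$$
\begin{aligned}
L_{n+m}-L_n&=\phantom{-}\tfrac12\eta^2\,g^\top H^{-1}g+O(\eta^3M^2)+o_{\mathbb P}(1),\\
\widehat L_{n+m}-\widehat L_n&=-\tfrac12\eta^2\,g^\top H^{-1}g+O(\eta^3M^2)+o_{\mathbb P}(1).
\end{aligned}
$$
*The $O(\cdot)$ terms are deterministic, with constants depending only on $\beta,\omega,F,q,d$.*

To leading order, the test loss rises by exactly the amount by which the training loss falls.

*Proof sketch.* Each example writes its own negative gradient into its rows. Later examples alter this trace only by a relative amount $O(\eta)$. As a result, the training and test gradients of the head differ by $-\eta g+O(\eta^2M)$, and Lemma 4.1 converts this difference into a displacement $\eta H^{-1}g$. The complete proof is in Appendix C.2. ∎

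The next result gives conditions under which the leading term cannot cancel. Let $\ell=A(f)-yf$, where $f$ is the output of the network. The choices $A(f)=f^2/2$ and $A(f)=\log(1+e^f)$ give the squared and logistic losses. Set $\chi=\sum_jc_{s_j}|\nabla_jf|^2$.

**Corollary 4.3.** *In the setting of Theorem 4.2, suppose that $f$ is linear in a block of the head parameters, such as its output layer. Suppose also that, at $(\theta^\circ,E^0)$,*
$$\mathbb E[y\mid f,\chi]=A'(f)\qquad\text{and}\qquad S(\theta^\circ)\ge c_0M$$
*for a constant $c_0>0$. Then there are constants $c,C>0$ such that, for every sufficiently small fixed $\eta$,*
$$c\,\eta^2M^2-o_{\mathbb P}(1)\le L_{n+m}-L_n\le C\eta^2M^2+o_{\mathbb P}(1).$$
*In particular, the jump vanishes in probability if and only if $M\to0$.*

*Proof.* We have $S=\frac12\mathbb E[(A'(f)-y)^2\chi]$. Multiplying the linear block by $1+\varepsilon$ multiplies $f$ by $1+\varepsilon$ and $\chi$ by $(1+\varepsilon)^2$. The derivative of $S$ at $\varepsilon=0$ is therefore
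$$2S(\theta^\circ)+\mathbb E[(A'(f)-y)A''(f)f\chi]=2S(\theta^\circ).$$
Hence $|g|\ge2c_0M/\beta$, so $g^\top H^{-1}g$ is of order $M^2$. For small $\eta$, the leading term of Theorem 4.2 dominates. ∎

The first condition is calibration, and it allows the tokens to carry signal that $E^0$ misses. The second says that the loss depends on the embeddings. Both hold, for example, for a well-specified logistic model $f=\langle w,x\rangle+\langle v,\tanh E_s\rangle$ with fixed $v^\circ\ne0$, bounded features and bounded initial rows.

In contrast, consider well-specified logistic regression on one-hot tokens, $f=\langle\theta,x\rangle+\sum_jE_{s_j}$. Here $\chi$ does not depend on $\theta$, so $g=\mathbb E[(A'(f)-y)A''(f)\chi x]=0$. This agrees with the observation in [16] that logistic regression does not exhibit the phenomenon.

### 4.3 Plain SGD collapses to a max-margin solution

We now remove the projection, the separate step sizes and the local assumption. Let $\sigma(\tau)=1/(1+e^{-\tau})$ and $\varphi(\tau)=\log(1+e^{-\tau})$.

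**Assumption 2.** The law of $(x,y)$ is fixed, with $|x|\le1$ and $\mathbb E\,xx^\top\succ0$. The labels $y\in\{\pm1\}$ satisfy $\Pr[y\mid x]=\sigma(y\langle w^*,x\rangle)$, where $w^*\neq0$. Each example has one token, independent of $(x,y)$, and $n^2\sum_sp_s^2\to0$.

The token is thus an irrelevant identifier. We train
$$f=\langle w,x\rangle+\langle v,E_s\rangle,\qquad \ell=\varphi(yf), \tag{4}$$
from $w^0=0$, $E^0=0$ and a unit vector $v^0$. All parameters use the same step size $\gamma=n^{-\alpha}$, with $0<\alpha<1$. Let $L^*$ be the Bayes loss.

With probability tending to one, the training tokens are distinct. Then $v$ does not move during the first epoch, and at its end
$$E^n_{s(z_i)}=\gamma\,y_ia_i\,v^0,\qquad a_i=\sigma(-y_i\langle w^{i-1},x_i\rangle). \tag{5}$$
These embeddings are tiny, but they separate the training data. The associated margin is
$$\Gamma(w)=\min_{x\in\operatorname{supp}(x),\ y=\pm1}\big\{y\langle w,x\rangle+\sigma(-y\langle w^*,x\rangle)\big\}.$$
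Let $\Gamma^*=\max_w\Gamma(w)$, and let $\mathcal W$ be the set of maximizers. We show in Appendix C.3 that $\Gamma^*>0$, that $\mathcal W$ is compact, and that $0\notin\mathcal W$.

**Theorem 4.4.** *Under Assumption 2, the following hold in probability.*

1. *For every $\alpha$, $L_n\to L^*$.*
2. *If $\alpha>1/3$, then $\max_{n\le t\le2n}L_t\to L^*$. The same holds for every $\alpha$ if $v$ is frozen, or if the table is reset to zero after the first epoch.*
3. *Let $\alpha<1/3$, and let $m\le n$ satisfy $\lambda:=\log(\gamma^3m)\to\infty$. The average loss incurred in steps $n+1,\dots,n+m$ tends to zero. At all but $o(m)$ of these steps,*
$$\operatorname{dist}\big(\Gamma^*w^t/\lambda,\ \mathcal W\big)=o(1)\qquad\text{and}\qquad c\lambda\le L_t\le C\lambda,$$
*where $c,C>0$ depend only on the law of $(x,y)$.*

For $\alpha<1/3$, the test loss thus diverges after $n^{3\alpha+o(1)}=o(n)$ replayed examples. Taking $m=n$ shows that it is of order $\log n$ during almost the whole second epoch.

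*Proof sketch.* In the second epoch, the coefficient of the leaked feature $a_i$ is trained with effective step size $\gamma^3$, which explains the threshold. Above the threshold, a comparator argument shows that the replay loss is about $e^{-\lambda}$, while this coefficient is at most about $\lambda/\Gamma^*$. The two bounds are compatible only if $w$ nearly maximizes the margin. The complete proof is in Appendix C.3. ∎

The set $\mathcal W$ depends on the support of $x$, but not on the probabilities of its points. Infrequent inputs can therefore reverse the prediction on frequent ones.

**Corollary 4.5.** *For every $\delta\in(0,1)$, there is a law satisfying Assumption 2, with $x$ supported on three points of $\mathbb R^2$, for which the following holds. In the setting of Theorem 4.4(3), with probability tending to one, the test classification error is at most $\delta$ at step $n$ and at least $1-\delta$ at all but $o(m)$ of the next $m$ steps.*

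*Proof.* Choose $A>0$ with $\sigma(-A)=\delta/2$, and then choose $K$ large. Let $w^*=(1,1)$. Put mass $1-\delta/2$ on $x_0=(2A,-A)$, and split the rest between $(K^2,0)$ and $(0,K)$. Dividing the inputs by $K^2$ and multiplying the weights by $K^2$ gives $|x|\le1$, so we may compute $\mathcal W$ in the original units. The Bayes error is at most $\delta/2$, and $w^n\to w^*$ by (14) below. This gives the first claim.

Evaluating $\Gamma$ at $(1/(2K^2),1/(2K))$ shows that $\Gamma^*\ge\delta/4$ for large $K$. Let $w\in\mathcal W$. The point $(K^2,0)$ with label $-1$ forces $w_1\le1/K^2$. The point $(0,K)$ with label $+1$ forces $w_2\ge(\delta/4-e^{-K})/K$. Hence
$$\langle w,x_0\rangle=A(2w_1-w_2)<0$$
for large $K$. By compactness, this also holds in a neighborhood of $\mathcal W$. A test token is unseen with probability $1-o(1)$, so Theorem 4.4 gives an error of at least $(1-\delta/2)^2-o(1)\ge1-\delta$. ∎

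## 5 Conclusions and limitations

We have derived the one-epoch phenomenon from the dynamics of SGD on i.i.d. data. Each ingredient identified in [16] has a counterpart in the results. Rare tokens set the size of the jump, a trainable read-out amplifies the leaked labels, and the step size decides whether the amplification completes within the epoch.

The two theorems have different limitations. Theorem 4.2 allows general heads and repeated, informative tokens, but it needs a nondegenerate minimum and a small constant embedding step size. Theorem 4.4 is global, but it concerns a bilinear model with a zero initial table and identifiers that do not repeat. We do not treat Adam, later epochs or the critical exponent $\alpha=1/3$, and we report no experiments.

# Appendix

**Additional notation.** We write $E[z]=(E_{s_1},\dots,E_{s_F})$, and the norm of such a tuple is the sum of the Euclidean norms of its rows. We set
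$$\|E-E'\|=\sum_sp_s|E_s-E'_s|=\mathbb E_z|E[z]-E'[z]|.$$
Let $N_s$ be the number of training examples containing $s$. The constants $c,C>0$ may change between lines. Under Assumption 1, they depend only on $\beta,\omega,F,q,d$. We always take $n$ sufficiently large. A *block* consists of $b=\lceil\gamma^{-1/2}\rceil$ consecutive steps in one epoch, so that $b\to\infty$ and $\gamma b\to0$. Finally, define the deterministic functions
$$U(\theta)=\mathbb E\,L(\theta,E^n),\qquad T(\theta)=\mathbb E\,\widehat L(\theta,E^n),$$
and let $\theta_U,\theta_T$ be their minimizers over $\Theta$.

## A Technical lemmas

**Lemma A.1 (Averaging).** *Let $\Phi$ be differentiable and $\omega$-strongly convex on a compact convex set $\Theta$, with minimizer $\theta_\Phi$. Let $h_1,\dots,h_b$ be uniformly bounded and uniformly Lipschitz vector fields, and set*
$$\theta_j=\Pi_\Theta\big(\theta_{j-1}-\gamma h_j(\theta_{j-1})\big),\qquad \xi=\sup_\Theta\Big|\frac1b\sum_jh_j-\nabla\Phi\Big|.$$
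*Then*
$$|\theta_b-\theta_\Phi|^2\le(1-2\omega\gamma b)|\theta_0-\theta_\Phi|^2+C\gamma b(\xi+\gamma b).$$

*Proof.* The projection is nonexpansive, so
$$|\theta_j-\theta_\Phi|^2\le|\theta_{j-1}-\theta_\Phi|^2-2\gamma\langle h_j(\theta_{j-1}),\theta_{j-1}-\theta_\Phi\rangle+C\gamma^2 .$$
Replacing $\theta_{j-1}$ by $\theta_0$ changes the inner product by at most $C\gamma b$. Sum over $j$ and use $\langle\nabla\Phi(\theta_0),\theta_0-\theta_\Phi\rangle\ge\omega|\theta_0-\theta_\Phi|^2$. ∎

In particular, if $\mathbb E\xi\le\varepsilon$ for each of $\lfloor m/b\rfloor$ consecutive blocks, then the final iterate satisfies
$$\mathbb E|\theta-\theta_\Phi|^2\le C(e^{-\omega\gamma m}+\varepsilon+\gamma b). \tag{6}$$

We will use two elementary facts. First, for uniformly bounded and uniformly Lipschitz random functions on $\Theta$, pointwise convergence in mean gives uniform convergence in mean, by a finite net. Second, if $\theta'$ minimizes a differentiable function $\Psi$ over $\Theta$, then $\langle\nabla\Psi(\theta'),\theta'-\theta_\Phi\rangle\le0$, and hence
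$$\omega|\theta'-\theta_\Phi|\le\sup_\Theta|\nabla\Psi-\nabla\Phi|. \tag{7}$$

**Lemma A.2 (The table moves slowly).** *Under Assumption 1, $\|E^t-E^{t'}\|\le C\eta|t-t'|/n$. The gradients and Hessians of $L(\cdot,E^t)$, $U$ and $T$ are within $C\eta$ of those of $L(\cdot,E^0)$. These functions are $\omega$-strongly convex, and their minimizers are interior points within $C\eta$ of $\theta^\circ$.*

*Proof.* A step changes $F$ rows, each by at most $C\eta c_s$, and $p_sc_s\le1/n$. This proves the first bound, and with it the derivative bounds for $L(\cdot,E^t)$ and $U$. For $T$, use
$$\mathbb E\sum_{s\in z_i}c_sN_s=\sum_sp_sc_s\big(1+(n-1)p_s\big)\le F, \tag{8}$$
which gives $\mathbb E|E^n[z_i]-E^0[z_i]|\le C\eta$. The last statement follows from (7) for small $\eta_0$. ∎

## B Properties after the first epoch

Throughout this section, Assumption 1 and (3) hold. We compare the first epoch with a run $(\widetilde\theta^t,\widetilde E^t)$ that differs only at step $i$. That step is either skipped or performed on an independent copy of $z_i$. Write $\Delta\theta^t=\theta^t-\widetilde\theta^t$ and $\Delta E^t=E^t-\widetilde E^t$. Let $\mathbb E_t$ denote expectation conditional on the first $t$ steps of both runs.

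**Lemma B.1 (Stability).** *Let $Y_t=\sum_s(1+np_s)|\Delta E_s^t|$. For $i\le t\le n$, we have $\mathbb E_iY_t^2\le C$ and $\mathbb E_i|\Delta\theta^t|\le C\gamma$.*

*Proof.* Put $W_t=1+Y_t+|\Delta\theta^t|/\gamma$, so that $W_i\le C$. Fix $t\ge i$, and set
$$\delta=|\Delta\theta^t|,\qquad V=\min\{1,|\Delta E^t[z_{t+1}]|\}.$$
Since $z_{t+1}$ is fresh, $\mathbb E_tV\le W_t/n$. The gradients of the two runs differ by at most $C(\delta+V)$. As $(1+np_s)c_s\le1$, we obtain
$$|Y_{t+1}-Y_t|\le C\eta(\delta+V).$$

Let $D\ge|\Delta\theta^{t+1}|$ be the distance between the updated heads before projection. Then $|D-\delta|\le C\gamma(\delta+V)$. If both head gradients used the table $E^t$, strong convexity of $L(\cdot,E^t)$ would bound the expected squared distance by $(1-2\omega\gamma+C\gamma^2)\delta^2$. Jensen's inequality and the triangle inequality therefore give
$$\mathbb E_tD\le(1-\omega\gamma/2)\delta+C\gamma\,\mathbb E_tV.$$

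Set $X=Y_{t+1}-Y_t+(D-\delta)/\gamma$, so that $W_{t+1}\le W_t+X$. For small $\eta_0$,
$$\mathbb E_tX\le-\omega\delta/4+CW_t/n,\qquad \mathbb E_tX^2\le C\delta^2+CW_t/n.$$
Since $\delta\le\gamma W_t$, the term $C\delta^2$ is at most $\omega\delta W_t/2$. Expanding the square yields $\mathbb E_tW_{t+1}^2\le(1+C/n)W_t^2$. Thus $\mathbb E_iW_t^2\le C$, which implies both claims. ∎

**Lemma B.2 (The trace of an example persists).** *Suppose that step $i$ is skipped, and let $\kappa_i=\sum_{s\in z_i}c_s$. For every token $s$,*
$$\mathbb E_i|\Delta E^n_s-\Delta E^i_s|\le C(\eta^2\kappa_i+\gamma).$$

*Proof.* Let $d_t=\max_s\mathbb E_i|\Delta E_s^t|$, so that $d_i\le C\eta\kappa_i$. Step $t+1$ changes $\Delta E_s$ by at most
$$C\eta c_s\,\mathbf 1\{s\in z_{t+1}\}\Big(|\Delta\theta^t|+\sum_{s'\in z_{t+1}}|\Delta E^t_{s'}|\Big).$$
Condition on $z_{t+1}$, which is independent of the past, and apply Lemma B.1. The $\mathbb E_i$-expectation of the change is at most
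$$C\eta c_sp_s(\gamma+d_t)\le\frac{C\eta}{n}(\gamma+d_t).$$
Iterating gives $d_t\le C(\eta\kappa_i+\gamma)$. Summing the expected changes over $t$ proves the claim. ∎

**Lemma B.3 (Concentration).** *Both $\sup_\Theta|\nabla L(\cdot,E^n)-\nabla U|$ and $\sup_\Theta|\nabla\widehat L(\cdot,E^n)-\nabla T|$ tend to zero in mean.*

*Proof.* Let $r_s=10(1+np_s)\log n$. The Chernoff bound gives
$$\Pr[N_s\ge r_s]\le(enp_s/r_s)^{r_s}\le np_se^{1-r_s}.$$
Summing over $s$ shows that $N_s\le r_s$ for all $s$, except with probability $O(n^{-9})$.

Fix $\theta$ and replace $z_i$ by an independent copy. This changes $\nabla L(\theta,E^n)$ by at most $CY_n/n$. On the event above, it changes $\nabla\widehat L(\theta,E^n)$ by at most
$$\frac Cn\Big(1+\sum_sN_s|\Delta E_s^n|\Big)\le\frac{C\log n}{n}(1+Y_n),$$
and otherwise by at most $C$. The Efron–Stein inequality [11] bounds the variance of a function of independent variables by half the sum of its expected squared changes under these replacements. By Lemma B.1, both variances are $O(\log^2n/n)$. A finite net gives uniformity. ∎

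## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

Fix $m\le t\le n$. We apply Lemma A.1 with $\Phi=L(\cdot,E^{t-m})$ to the $\lfloor m/b\rfloor$ blocks ending at step $t$. At step $\tau$, the vector field is $\nabla\ell(\cdot,E^{\tau-1};z_\tau)$.

Since $z_\tau$ is fresh, replacing $E^{\tau-1}$ by $E^{t-m}$ changes this field by at most $Cm/n$ in expected supremum norm, by Lemma A.2. After the replacement, the fields are conditionally i.i.d. with mean $\nabla\Phi$, so their block averages have variance $O(1/b)$. Hence $\mathbb E\xi=o(1)$, uniformly in the block and in $t$. The first claim follows from (6), because $|\theta^*(E^t)-\theta^*(E^{t-m})|\le Cm/n$ by (7).

For the second claim, take $\Phi=T$ and the blocks ending at step $n+m$. Between step $n$ and the second visit to an example, its rows are changed only by other examples. The order is independent of the data. Therefore, replacing the current table by $E^n$ costs at most
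$$Cm\eta\sum_sp_s^2c_s\le Cm/n$$
in expectation. Given the training set, each block is a uniform sample without replacement. Its average field at $E^n$ has mean $\nabla\widehat L(\cdot,E^n)$ and variance $O(1/b)$. Together with Lemma B.3, this gives $\mathbb E\xi=o(1)$. By (6), $\mathbb E|\theta^{n+m}-\theta_T|\to0$. Finally, $\mathbb E|\widehat\theta-\theta_T|\to0$ by (7) and Lemma B.3. ∎

### C.2 Proof of Theorem 4.2

**Reduction to $U$ and $T$.** Appendix C.1, Lemma B.3 and (7) show that $\theta^n-\theta_U\to0$ and $\theta^{n+m}-\theta_T\to0$ in mean. Changing the table from $E^n$ to $E^{n+m}$ changes the test loss by $O(m/n)$, by Lemma A.2. It changes the training loss by $O(m/n)$ in mean, by (8). Using Lemma B.3 again,
$$L_{n+m}-L_n=U(\theta_T)-U(\theta_U)+o_{\mathbb P}(1),\qquad \widehat L_{n+m}-\widehat L_n=T(\theta_T)-T(\theta_U)+o_{\mathbb P}(1). \tag{9}$$

**The difference of the gradients.** Fix a deterministic $\theta$ with $|\theta-\theta^\circ|\le C\eta$. Let $\widetilde E$ be the final table of the run that skips step $i$. It is independent of $z_i$, so Lemma B.1 gives
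$$\mathbb E\nabla\ell(\theta,\widetilde E;z_i)=\mathbb E\nabla L(\theta,\widetilde E)=\nabla U(\theta)+O(1/n). \tag{10}$$
Let $s_1,\dots,s_F$ be the tokens of $z_i$. Since $\mathbb E\kappa_i=M$, Lemma B.2 gives $E^n[z_i]=\widetilde E[z_i]+D_i+\rho_i$, where
$$D_i=\big(-\eta c_{s_j}\nabla_j\ell(\theta^{i-1},E^{i-1};z_i)\big)_{j\le F},\qquad |D_i|\le C\eta\kappa_i,\qquad \mathbb E|\rho_i|\le C(\eta^2M+\gamma).$$
Expand to first order in $D_i$, and move the arguments of all derivatives to $(\theta^\circ,E^0)$. The derivative bounds yield
$$\nabla\ell(\theta,E^n;z_i)-\nabla\ell(\theta,\widetilde E;z_i)=-\frac\eta2\sum_jc_{s_j}\nabla\big(|\nabla_j\ell|^2\big)(\theta^\circ,E^0;z_i)+O\big(|\rho_i|+\eta\kappa_iQ_i\big), \tag{11}$$
where
$$Q_i=\eta+|\theta^{i-1}-\theta^\circ|+|E^{i-1}[z_i]-E^0[z_i]|+|\widetilde E[z_i]-E^0[z_i]|.$$

The objects $\theta^{i-1},E^{i-1},\widetilde E$ are independent of $z_i$. In either table, a fixed row $s$ has expected displacement at most $C\eta c_snp_s\le C\eta$. For $i>m$, Lemmas 4.1 and A.2 give $\mathbb E|\theta^{i-1}-\theta^\circ|\le C\eta+o(1)$. Thus $\mathbb E[Q_i\mid z_i]\le C\eta+o(1)$ for these $i$.

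The main term of (11) has mean $-\eta g$, and the indices $i\le m$ contribute $O(m/n)$ to the average over $i$. Averaging (10) and (11) therefore gives
$$\nabla T(\theta)-\nabla U(\theta)=-\eta g+O(\eta^2M)+o(1). \tag{12}$$

**The displacement of the head.** Both minimizers are interior, so $\nabla T(\theta_T)=\nabla U(\theta_U)=0$. On the segment joining them, the Hessians of $U$ and $T$ equal $H+O(\eta)$, by Lemma A.2 and the bound on third derivatives. Evaluating (12) at $\theta_T$ and using $|g|\le CM$, we obtain
$$\theta_T-\theta_U=\eta H^{-1}g+O(\eta^2M)+o(1).$$
In (9), expand $U$ to second order around $\theta_U$ and $T$ around $\theta_T$. This gives both formulas. ∎

### C.3 Proof of Theorem 4.4

Constants now depend on the law of $(x,y)$. Write $\zeta=yx$, let $Z$ be its support, and let $R(w)=\mathbb E\varphi(\langle w,\zeta\rangle)$. The function $R$ is strongly convex on bounded sets, and $R(w^*)=L^*$. Write $\tau_-=\max\{-\tau,0\}$. Both labels have conditional probability at least $\sigma(-|w^*|)$, so there is $c_1>0$ with
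$$2c_1|w|\le\mathbb E\langle w,\zeta\rangle_-\le R(w)\le|w|+1. \tag{13}$$

**The margin problem.** By (13), $\Gamma(w)\le1-2c_1|w|$. Since $\Gamma$ is continuous, its superlevel sets are compact. Let $B=\max_Z|\langle w^*,\zeta\rangle|>0$. The function $\tau\mapsto\sigma'(B)\tau+\sigma(-\tau)$ is nonincreasing on $[-B,B]$, and $Z=-Z$. Hence
$$\Gamma\big(\sigma'(B)w^*\big)=\sigma'(B)B+\sigma(-B)>\sigma(-B)=\Gamma(0)>0 .$$
Thus $\Gamma^*>0$, the set $\mathcal W$ is compact, and $0\notin\mathcal W$.

**Reduced dynamics.** With probability tending to one, the training tokens are distinct and have total probability at most $1/n$. These statements follow from a union bound and Markov's inequality, respectively. We work on this event.

In the first epoch, each row is zero when it is read. Hence $v$ stays at $v^0$, the vector $w$ follows SGD on $R$, and (5) holds.

In the second epoch, each row still has the value (5) when it is read. Therefore $v^t=u^tv^0/\gamma$ for a scalar $u^t$, with $u^n=\gamma$. If step $t$ visits example $i$, its margin is $\mu_t=\langle w^{t-1},\zeta_i\rangle+u^{t-1}a_i$, and
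$$w^t=w^{t-1}+\gamma\,\sigma(-\mu_t)\zeta_i,\qquad u^t=u^{t-1}+\gamma^3\sigma(-\mu_t)a_i .$$
In particular, $u^t$ increases, and every row has norm at most $\gamma+u^t$. Since unseen rows are zero,
$$|L_t-R(w^t)|\le\frac{u^t(\gamma+u^t)}{\gamma n}.$$
This is $o(1)$ as long as $u^t=O(\log n)$, which we verify in each case below.

**Typical blocks.** The examples in any one block are i.i.d., and $b$ is at least a positive power of $n$. Apply Hoeffding's inequality [10] on finite nets, with a union bound over the at most $2n$ blocks. With probability tending to one, every block satisfies the following.

- **(a)** The average of $-\sigma(-\langle w,\zeta\rangle)\zeta$ is within $o(1)$ of $\nabla R(w)$, uniformly over $|w-w^*|\le|w^*|+2$.
- **(b)** The average of $\langle w,\zeta\rangle_-$ is at least $c_1|w|$, for all $w$.
- **(c)** For any radius $r>0$ fixed in advance, every ball of radius $r$ centered in $Z$ contains at least a fraction $c(r)>0$ of the block.

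For (b), use a net of the unit sphere and homogeneity. For (c), use an $r/2$-net of $Z$. The rest of the proof is deterministic. Note that $w$ moves by at most $\gamma b=o(1)$ within a block.

**Parts 1 and 2.** The term $ua_i$ changes the gradient in $w$ by at most $u$. During the first epoch, and during the second as long as $u=o(1)$, property (a) lets us apply Lemma A.1 with $\Phi=R$ and $\xi=o(1)$. By induction over blocks, the iterates stay in the interior of the ball in (a), so the projection in that lemma is inactive. We obtain
$$|w^t-w^*|^2\le Ce^{-c\gamma t}+o(1). \tag{14}$$
Since $\gamma n\to\infty$, part 1 follows.

If $\alpha>1/3$, then $u^t\le\gamma+n\gamma^3=o(1)$. If $v$ is frozen, then $u^t=\gamma$. If the table is reset, the reduced dynamics hold with $a_i=0$, and again $u^t=\gamma$. In each case (14) holds up to step $2n$, which proves part 2.

**Part 3: the replay loss.** Fix $0<\varepsilon<\Gamma^*/8$. Call example $i$ *regular* if $|a_i-\sigma(-\langle w^*,\zeta_i\rangle)|\le\varepsilon$. By (14), only $O_\varepsilon(1/\gamma)$ examples are irregular.

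Choose $w^\sharp\in\mathcal W$, and define the comparator
$$\bar u=\frac{\lambda}{\Gamma^*-\varepsilon},\qquad \bar w=\bar u\,w^\sharp .$$
Its margin $\bar\mu_t$ is at least $\lambda$ on regular examples and at least $-C\lambda$ on the others. As $\lambda\le\log n$,
$$\sum_{t=n+1}^{n+m}\varphi(\bar\mu_t)\le me^{-\lambda}+O_\varepsilon(\lambda/\gamma)\le2\gamma^{-3}. \tag{15}$$

Let $P_t=\gamma^2|w^t-\bar w|^2+(u^t-\bar u)^2$. By convexity of $\varphi$ and the inequality $\sigma(-\mu)\le\varphi(\mu)$,
$$
\begin{aligned}
P_t-P_{t-1}&\le2\gamma^3\sigma(-\mu_t)(\mu_t-\bar\mu_t)+2\gamma^4\sigma(-\mu_t)^2\\
&\le2\gamma^3\varphi(\bar\mu_t)-\gamma^3\varphi(\mu_t).
\end{aligned} \tag{16}
$$
Since $P_n\le C\lambda^2$, summing (16) shows that $u^t\le C\lambda$ throughout the window, and that
$$\frac1m\sum_{t=n+1}^{n+m}\varphi(\mu_t)\le C\lambda^2e^{-\lambda}\to0. \tag{17}$$

**Part 3: the size of the head.** For $u\ge0$, $a\in[0,1]$ and every real $\tau$,
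$$\tau\,\sigma(-\tau-ua)\le1+u/2-\tau_-/2 .$$
Indeed, the left side is at most $1$ for $\tau\ge0$, at most $0$ for $-u\le\tau<0$, and at most $\tau/2$ for $\tau<-u$.

Combining this with (b), a block starting from $w$ increases $|w|^2$ by at most $\gamma b(C\lambda-c_1|w|)$. Consequently $|w^t|\le C\lambda$ throughout the window, and $\gamma|w^t-\bar w|=o(1)$.

If $u^t$ ever reaches $\bar u$, then $P_t=o(1)$ at the first such step. By (15) and (16), $P_t\le4+o(1)$ from then on. In either case,
$$u^t\le\bar u+3\qquad(n\le t\le n+m). \tag{18}$$

**Part 3: the direction of the head.** Partition the window into blocks. Discard the incomplete last block and all blocks containing an irregular example. This removes $O_\varepsilon(b/\gamma)=o(m)$ steps. Call a remaining block *bad* if $\Gamma(w^t/\bar u)<\Gamma^*-4\varepsilon$ at one of its steps $t$.

For such a step, the function
$$\zeta\mapsto\langle w^t/\bar u,\zeta\rangle+\sigma(-\langle w^*,\zeta\rangle)$$
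is $C$-Lipschitz, and its minimum on $Z$ is below $\Gamma^*-4\varepsilon$. By (c), it is at most $\Gamma^*-3\varepsilon$ on a fraction $c_\varepsilon>0$ of the block. By regularity and (18), each of these examples has, when visited, margin at most
$$\bar u(\Gamma^*-2\varepsilon)+4=\vartheta\lambda+4,\qquad \vartheta=\frac{\Gamma^*-2\varepsilon}{\Gamma^*-\varepsilon}<1 .$$
Its loss is therefore at least $ce^{-\vartheta\lambda}$. Comparing with (17), the fraction of bad blocks is $O_\varepsilon(\lambda^2e^{-(1-\vartheta)\lambda})=o(1)$.

We have shown that $\Gamma\big((\Gamma^*-\varepsilon)w^t/\lambda\big)\ge\Gamma^*-4\varepsilon$ at all but $o(m)$ steps. Since $\varepsilon$ is arbitrary and $\Gamma$ is continuous with compact superlevel sets,
$$\operatorname{dist}(\Gamma^*w^t/\lambda,\mathcal W)=o(1)$$
at all but $o(m)$ steps. As $\mathcal W$ is compact and excludes zero, $|w^t|$ is of order $\lambda$ at these steps. The bounds on $L_t$ now follow from (13). ∎
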